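# Convexification Under Hard State Constraints and the Zeros of a Linear System

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Convexification in the control input preserves the optimal cost when state constraints may be violated by an arbitrarily small amount. This article determines how far that result extends to hard constraints, which allow no violation. We consider a constant state matrix, an arbitrary compact control set, a convex state cost plus a continuous control cost, and finitely many constraints that confine linear outputs to half-lines or strictly convex sets. Convexifying only along directions that the active constraints cannot observe gives the exact optimal cost, with no constraint qualification. For a controllable system and a fixed polyhedron with nonempty interior, this cost is convex in the endpoints for all control data if and only if the transfer function to each facet is a constant row divided by a polynomial. If one facet fails this test, every continuous function on an interval arises as the optimal cost along a segment of endpoints. For finitely many constant modes and bounded states, the problem always splits into convex problems whose number is at most exponential in the horizon, and this growth occurs.**

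*Index Terms*—**Convexification, optimal control, state constraints, zeros.**

## I. INTRODUCTION

This article studies optimal control problems (OCPs) that are linear in the state and nonconvex in the control. Lee, Deka, and Tomlin [1] convexify such problems under a convex state constraint $c\le0$. Their convexified OCP (COCP) has the value $\vartheta=\lim_{\epsilon\to0+}\vartheta^\epsilon$, where $\vartheta^\epsilon$ is the optimal cost under $c\le\epsilon$. They observe that $\vartheta$ can differ from $\vartheta^0$, the optimal cost under the hard constraint. We ask when $\vartheta^0$ is also the value of a convex problem in the state trajectory.

Table I lists the closest results. Without state constraints, Lyapunov's convexity theorem makes reachable sets convex for every compact control set [2], [3]. With state constraints, relaxation is exact under inward-pointing conditions [4], and gaps are tied to abnormal extremals [5]. For a scalar equation, a relaxed trajectory can be replaced by an ordinary one lying on a prescribed side of it [6], [7]. Lossless convexification treats annulus-like control sets under controllability conditions on the active constraints [8], and has recently been developed for digital control [9]. These results give conditions that exclude a gap. We allow a gap and identify the problem that remains.

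TABLE I
CONVEXIFICATION RESULTS FOR NONCONVEX CONTROL SETS

| result | state constraints | main hypothesis | allows $\vartheta<\vartheta^0$ |
|---|---|---|---|
| Lyapunov–Neustadt [2] | none | linear in the state | not applicable |
| constrained relaxation [4] | hard | inward pointing | no |
| one-sided bang-bang [6], [7] | hard | scalar equation | no |
| lossless convexification [8] | hard | special control sets | no |
| COCP [1] | up to $\epsilon$ | linear in the state | yes, and computes $\vartheta$ |
| this article | hard | linear, zero-free constraints | yes, and represents $\vartheta^0$ |

Under Assumption 1 below, this article makes three contributions.

1) We give a partial convexification whose value is always $\vartheta^0$ (Theorem 1). It is convex when the constraints are zero-free (Theorem 2). This case includes the 16-D example of [1].
2) We show that the zero-free condition cannot be weakened if all control sets are allowed (Theorem 3). For controllable systems, it is necessary and sufficient for each individual polyhedron with nonempty interior (Corollary 1).
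3) For finitely many constant modes, we bound the number of convex pieces and show that exponentially many can be needed (Theorem 4 and Example 5).

Several ideas are borrowed. The subspaces we use come from geometric control [10]. Theorem 2(3) is an analogue of facial reduction [11] and of the removal of unusable modes in constant-rate systems [12]. Assumption A3 is a form of faithful convexity [13]. Lemma 4 uses the classical integral constraint that a zero imposes on an output [14].

Section II states the problem, Section III gives the partial convexification, and Section IV analyzes its convexity. Section V contains examples, and Section VI concludes. We write $D=d/dt$, and an infeasible problem has the value $\infty$.

## II. OCP WITH HARD STATE CONSTRAINTS

For a measurable control $\alpha:[0,T]\to A$, consider

$$\dot x=Mx+\varphi(t,\alpha(t)),\qquad x(t)\in\mathbb R^n. \tag{1}$$

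The matrix $M$ is constant. A second constant matrix $B$ records the directions in which the control acts.

*Hard OCP:* Find the infimum $\vartheta^0$ of

$$J(x,\alpha):=\int_0^T\big[L^x(t,x)+L^a(t,\alpha)\big]dt+g(x(T)) \tag{2}$$

subject to (1), $(x(0),x(T))\in\Omega$, and

$$c_j(t,x(t)):=h_j(t,C_jx(t))\le0,\quad t\in[0,T],\ j=1,\dots,m. \tag{3}$$

A pair satisfying these conditions is *admissible*. The setting of [1] has $\Omega=\{x_0\}\times\mathbb R^n$. We write $W(x_0,x_T)$ for the value when $\Omega=\{(x_0,x_T)\}$. Its domain is the set of endpoint pairs that can be joined under the hard constraints.

*Assumption 1:*

A1. $A$ is nonempty and compact, $\varphi$ and $L^a$ are continuous, and $\varphi(t,a)-\varphi(t,a')\in\operatorname{im}B$ for all $t,a,a'$.

A2. $L^x$ and $g$ are continuous and convex in $x$, and $\Omega$ is closed and convex.

A3. Each $h_j$ is continuous, and $h_j(t,\cdot)$ is convex and is not constant on any nondegenerate segment.

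A1 permits a drift outside $\operatorname{im}B$. A3 covers affine constraints, with $C_j$ a row and a possibly moving offset, and Euclidean balls in an output space. A convex function that attains its maximum inside a segment is constant on it. Hence, for $0<\theta<1$ and points $x^0,x^1$ satisfying $c_j(t,\cdot)\le0$,

$$c_j(t,(1-\theta)x^0+\theta x^1)=0\quad\Longrightarrow\quad C_jx^0=C_jx^1. \tag{4}$$

Each constraint determines two subspaces. The first is its unobservable subspace

$$N_j:=\bigcap_{k\ge0}\ker C_jM^k .$$

The second, $V_j$, is the largest subspace $V\subset\ker C_j$ with $MV\subset V+\operatorname{im}B$. It consists of the states from which some input keeps $C_jx$ at zero, and it contains $N_j$.

*Definition 1:* Constraint $j$ is *zero-free* if $V_j=N_j$.

Lemma 3 restates this condition through $G_j(s):=C_j(sI-M)^{-1}B$.

## III. FACEWISE CONVEXIFICATION

### A. Facewise COCP

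Let $N(t,x)$ be the intersection of the subspaces $N_j$ over the constraints active at $(t,x)$, with $N(t,x)=\mathbb R^n$ if none is active. For a subspace $N$, define

$$\ell_N(t,w):=\min\Big\{\sum_{i=1}^{n+2}\gamma_iL^a(t,a_i)\ \Big|\ \sum_i\gamma_i\varphi(t,a_i)=w,\ \ \varphi(t,a_i)\in w+N\ \ \forall i\Big\}, \tag{5}$$

where $a_i\in A$, $\gamma_i\ge0$, and $\sum_i\gamma_i=1$. Thus, controls may be mixed only if their velocities differ by elements of $N$. For an absolutely continuous $x$ satisfying (3) and the endpoint constraint, put $w:=\dot x-Mx$ and

$$\hat J(x):=\int_0^T\big[L^x(t,x)+\ell_{N(t,x(t))}(t,w(t))\big]dt+g(x(T)). \tag{6}$$

Otherwise, put $\hat J(x):=\infty$. Using $\ell_{\mathbb R^n}$ at all times gives the COCP of [1, Lemma 3], whose value we denote by $\bar\vartheta$.

*Theorem 1 (Facewise COCP):* Suppose Assumption 1 holds. Every admissible pair satisfies $\hat J(x)\le J(x,\alpha)$. Conversely, if $\hat J(x)<\infty$ and $\epsilon>0$, there is an admissible pair $(\tilde x,\alpha)$ with the same endpoints as $x$ such that

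$$\|\tilde x-x\|_\infty\le\epsilon,\qquad \int_0^TL^a(t,\alpha)\,dt=\int_0^T\ell_{N(t,x(t))}(t,w(t))\,dt. \tag{7}$$

Consequently, $\vartheta^0=\inf\hat J$.

### B. Preliminaries

By compactness, $\ell_N$ is lower semicontinuous, and it is bounded where it is finite. By Carathéodory's theorem, allowing more terms in (5) does not change its value. This gives three properties.

P1. $\ell_N(t,\varphi(t,a))\le L^a(t,a)$.

P2. $\ell_N\le\ell_{N'}$ if $N\supset N'$.

P3. $\ell_N(t,\cdot)$ is convex on each coset of $N$.

We use Lyapunov's theorem in the following form [3, Ch. 16]. Let $F_1,\dots,F_k$ be integrable vector functions on a measurable set $E\subset\mathbb R$, and let $\gamma_i\ge0$ be measurable functions with sum one. Then $E$ has a measurable partition $\{E^i\}$ such that $\sum_i\int_{E^i}F_i=\int_E\sum_i\gamma_iF_i$.

### C. Proof for the Facewise COCP

*Proof of Theorem 1:* The first claim is P1. Now let $\hat J(x)<\infty$, and let $I(t)$ be the set of constraints active along $x$ at time $t$. Apply Filippov's selection lemma [3, Ch. 8] on each of the finitely many sets where $I(t)$ is constant. This gives measurable $\gamma_i(t),a_i(t)$ that attain (5) for $N=N(t,x(t))$ and $w=w(t)$ almost everywhere (a.e.).

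(i) *Partition of time.* Enumerate the pairs $(\mathcal T_k,I_k)$, $k\ge1$, in which $\mathcal T_k$ is the intersection of $[0,T]$ with a closed rational interval and no constraint outside $I_k$ is active on $\mathcal T_k$. By continuity, each $t$ belongs to some $\mathcal T_k$ with $I_k=I(t)$. Assign $t$ to the first such $k$. This gives a measurable partition of $[0,T]$ into sets $E_k\subset\mathcal T_k$.

By compactness, there is a positive nonincreasing sequence $\delta_k\le\epsilon$ such that

$$c_j(t,x(t)+\xi)\le0\quad\text{for } t\in\mathcal T_k,\ j\notin I_k,\ |\xi|\le\delta_k. \tag{8}$$

(ii) *Switching.* Divide $\mathcal T_k$ into finitely many short cells. On the intersection of each cell with $E_k$, apply Lyapunov's theorem to

$$F_i(t)=\big(e^{-tM}\varphi(t,a_i(t)),\ L^a(t,a_i(t))\big),$$

and set $\alpha=a_i$ on the $i$th part. The equality in (7) follows. Define

$$\xi_k(t):=\int_{[0,t]\cap E_k}e^{(t-s)M}\big[\varphi(s,\alpha(s))-w(s)\big]ds .$$

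This function vanishes at the cell endpoints and outside $\mathcal T_k$. The integrand is bounded, so sufficiently short cells give $\|\xi_k\|_\infty\le2^{-k}\delta_k$. The bracket belongs to the $M$-invariant subspace $\bigcap_{j\in I_k}N_j$. Therefore,

$$C_j\xi_k\equiv0\quad\text{for } j\in I_k. \tag{9}$$

The function $\tilde x:=x+\sum_k\xi_k$ solves (1) for $\alpha$, has the endpoints of $x$, and lies within $\epsilon$ of $x$.

(iii) *Constraints.* Fix $t$ and $j$. By (9), only indices $k$ with $t\in\mathcal T_k$ and $j\notin I_k$ contribute to $C_j(\tilde x(t)-x(t))$. If there are none, $c_j$ is unchanged. Otherwise, let $k_0$ be the first. The contributing terms have a sum of norm at most $\delta_{k_0}$, so (8) gives $c_j(t,\tilde x(t))\le0$.

Finally, (7) and the continuity of $L^x$ give $J(\tilde x,\alpha)\to\hat J(x)$ as $\epsilon\to0$. ∎

*Remark 1:* Suppose one feasible trajectory of the COCP has active constraints only on a null set of times. Its proper convex combinations with any other feasible trajectory have the same property, and $\hat J$ equals the COCP cost on them. Hence $\vartheta^0=\bar\vartheta$. The rest of this article makes no such assumption.

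## IV. CONVEXITY ANALYSIS

### A. Zero-Free Constraints

*Lemma 1:* Let $\xi$ be absolutely continuous, with $\dot\xi=M\xi+e$ and $e(t)\in\operatorname{im}B$ a.e. Let $Z$ be a measurable set on which $C_j\xi=0$.

1) If constraint $j$ is zero-free, then $e\in N_j$ a.e. on $Z$.
2) If $e$ takes finitely many values modulo $N_j$ on $Z$, then $M\xi+e\in N_j$ a.e. on $Z$.

*Proof:* We repeatedly use that the derivative of an absolutely continuous function vanishes a.e. on its zero set.

1) Put $V^0=\ker C_j$ and $V^{k+1}=V^0\cap M^{-1}(V^k+\operatorname{im}B)$, where $M^{-1}$ denotes the preimage. These subspaces decrease to $V_j$ in finitely many steps. If $\xi\in V^k$ a.e. on $Z$, then $\dot\xi\in V^k$, and hence $\xi\in V^{k+1}$, a.e. on $Z$. Thus $\xi\in V_j=N_j$ a.e. on $Z$. The same then holds for $\dot\xi$ and for $e=\dot\xi-M\xi$.

2) By splitting $Z$, we may assume that $e\in e_0+N_j$ on $Z$ for a constant $e_0$. Differentiating $C_j\xi=0$ gives $C_j(M\xi+e_0)=0$ a.e. on $Z$. On $Z$, the derivative of $C_jM^k(M\xi+e_0)$ is $C_jM^{k+1}(M\xi+e_0)$. Induction on $k$ proves the claim. ∎

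*Lemma 2:* Suppose Assumption 1 holds, and let $\hat J(x^0),\hat J(x^1)<\infty$. Put $w^i=\dot x^i-Mx^i$ and

$$Z_j:=\{t\mid C_jx^0(t)=C_jx^1(t),\ c_j(t,x^0(t))=0\}.$$

If $w^1-w^0\in N_j$ a.e. on $Z_j$ for every $j$, then $x^\theta=(1-\theta)x^0+\theta x^1$ satisfies

$$\hat J(x^\theta)\le(1-\theta)\hat J(x^0)+\theta\hat J(x^1),\qquad 0<\theta<1.$$

*Proof:* The trajectory $x^\theta$ satisfies (3) and the endpoint constraint. If constraint $j$ is active for $x^\theta$ at $t$, then (4) gives $t\in Z_j$, so it is active for both $x^0$ and $x^1$. Thus $N:=N(t,x^\theta(t))$ contains $N(t,x^0(t))$ and $N(t,x^1(t))$. For a.e. $t$, it also contains $w^1(t)-w^0(t)$. Apply P3 and then P2 to the control cost, and A2 to the other terms. ∎

*Theorem 2 (Convexity):* Suppose Assumption 1 holds and every constraint is zero-free.

1) The functions $\hat J$ and $W$ are convex.
2) An admissible pair that is optimal among those with uniformly close trajectories is globally optimal.
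3) If the hard OCP is feasible, there are sets $A^\circ(t)\subset A$, independent of the costs, with two properties. Every admissible control lies in $A^\circ(t)$ a.e., and $\vartheta^0$ is the value of the COCP formed with $A^\circ(t)$ in place of $A$.

*Proof:* 1) By A1, $w^1-w^0\in\operatorname{im}B$ a.e. whenever both costs are finite. Lemma 1(1), applied to $x^1-x^0$, verifies the hypothesis of Lemma 2. Hence $\hat J$ is convex. Taking $\Omega=\mathbb R^{2n}$, Theorem 1 shows that $W$ is the infimum of $\hat J$ over trajectories with given endpoints, so $W$ is convex.

2) Suppose $(x',\alpha')$ costs less than $(x,\alpha)$. Then $\hat J((1-\theta)x+\theta x')<J(x,\alpha)$ for all $\theta\in(0,1)$. Theorem 1 gives cheaper admissible pairs whose trajectories are arbitrarily close to $x$.

3) Choose a sequence $x^k$ that is uniformly dense among admissible trajectories. Choose weights $\lambda_k>0$ with $\sum_k\lambda_k=1$ and $\sum_k\lambda_k\|x^k\|_\infty<\infty$. Put $x^\circ=\sum_k\lambda_kx^k$, $w^\circ=\dot x^\circ-Mx^\circ$, $N^\circ(t)=N(t,x^\circ(t))$, and

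$$A^\circ(t):=\{a\in A\mid\varphi(t,a)\in w^\circ(t)+N^\circ(t)\}.$$

Let $J^\circ$ be the cost of the COCP formed with these sets. It is convex. Its control cost equals $\ell_{N^\circ(t)}$ on $w^\circ(t)+N^\circ(t)$ and is infinite elsewhere.

If constraint $j$ is active for $x^\circ$ at $t$, then (4) gives $C_jx^k(t)=C_jx^\circ(t)$ for all $k$. By density, this holds for every admissible trajectory $x$. Lemma 1(1), applied to $x-x^\circ$, shows that its control lies in $A^\circ(t)$ a.e. Hence $\inf J^\circ\le\vartheta^0$. It also follows that $w^\circ(t)$ lies in the compact convex hull of $\varphi(t,A^\circ(t))$ a.e., so $J^\circ(x^\circ)<\infty$.

Conversely, let $J^\circ(x)<\infty$ and $x^\theta=(1-\theta)x+\theta x^\circ$ with $0<\theta<1$. Every constraint active for $x^\theta$ is active for $x^\circ$. By Theorem 1 and P2,

$$\vartheta^0\le\hat J(x^\theta)\le J^\circ(x^\theta)\le(1-\theta)J^\circ(x)+\theta J^\circ(x^\circ).$$

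Letting $\theta\to0$ completes the proof. ∎

Part 3 says that the COCP of [1] becomes exact for hard constraints once certain unusable controls are deleted. The proof does not give an algorithm for finding $A^\circ$.

### B. A Single Zero Destroys Convexity

*Lemma 3:* Let $(M,B)$ be controllable, and let $C_j$ be a nonzero row. Constraint $j$ is zero-free if and only if $G_j(s)=\rho/p(s)$ for a constant row $\rho$ and a polynomial $p$. Otherwise, there is a vector $v$ such that $G_jv$ is not identically zero and has a finite zero.

*Proof:* We omit the index $j$. Let $r$ be the least integer with $CM^{r-1}B\ne0$, so that $V=\bigcap_{k<r}\ker CM^k$. Let $p$ be the least common denominator of the entries of $G$. The polynomial row $pG$ has degree $\deg p-r$.

For a polynomial $\pi$, the row $\pi G$ is polynomial exactly when $C\pi(M)M^kB=0$ for all $k$. By controllability, this means $C\pi(M)=0$. Also, $V=N$ exactly when $CM^r$ is a linear combination of $C,\dots,CM^{r-1}$. Hence $V=N$ if and only if $\deg p=r$, which is the first claim. If $\deg p>r$, then for generic $v$, the polynomial $pGv$ is nonconstant and has no root in common with $p$. ∎

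*Lemma 4:* Let $C$ be a row and $b$ a vector such that $C(sI-M)^{-1}b$ is not identically zero and has a finite zero. Consider $\dot\eta=M\eta+bu$. For all sufficiently small $T>0$, the following hold.

1) If $u$ is bounded, $\eta(0)=\eta(T)=0$, and $C\eta\le0$ on $[0,T]$, then $u=0$ a.e.
2) There is an analytic solution $(\xi,u_*)$ with $C\xi\equiv0$ and $u_*>0$ on $[0,T]$.

*Proof:* Restrict the system to the span of the vectors $M^kb$, whose dimension we call $d$. In controller canonical form, the state is $(z,\dots,z^{(d-1)})$ and

$$u=\chi(D)z,\qquad C\eta=\psi(D)z,$$

where $\psi/\chi=C(sI-M)^{-1}b$ and $\deg\psi<\deg\chi=d$. Because of the finite zero, $\psi$ does not divide $\chi$. In particular, $\deg\psi\ge1$.

1) Choose a real solution of $\psi(-D)\mu=0$ with $\mu(0)=1$. It is positive on $[0,T]$ for small $T$. A solution $\eta$ that starts at zero stays in the above span. Integration by parts has no boundary terms, so

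$$\int_0^T\mu\,C\eta\,dt=\int_0^Tz\,\psi(-D)\mu\,dt=0 .$$

Thus $\psi(D)z=C\eta=0$. The zero initial data give $z=0$, and hence $u=0$.

2) Let $R\ne0$ be the remainder of $\chi$ modulo $\psi$. Since $\deg R<\deg\psi$, there is a solution of $\psi(D)z=0$ with $(R(D)z)(0)=1$. Its input $u_*=\chi(D)z=R(D)z$ is positive near $t=0$. ∎

*Theorem 3 (Arbitrary value functions):* Suppose constraint $j$ is not zero-free. Let $E\subset[-1,1]$ be nonempty and compact. Let $F:E\to\mathbb R$ be continuous, and set $F=\infty$ on $[-1,1]\setminus E$.

1) There are data satisfying Assumption 1, with $c_j=|C_jx|^2$ and a free terminal state, and a vector $\xi_0$, such that $\vartheta^0=F(\lambda)$ from the initial state $\lambda\xi_0$ for all $|\lambda|\le1$.
2) Suppose that $(M,B)$ is controllable and that (3) consists of the facet inequalities of a fixed polyhedron $K$ with nonempty interior. Then there are data satisfying Assumption 1 and an affine map $\omega:[-1,1]\to K\times K$ such that $W(\omega(\lambda))=F(\lambda)$. There are also time-invariant data for which the domain of $W$ is not convex.

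*Proof:* To realize $F$, we take $A=E$, $L^a=F/T$, and $L^x=g=0$. It suffices to arrange that the only possible admissible control is $\alpha\equiv\lambda$, and that it is admissible when $\lambda\in E$.

1) Choose a linear map $Q:V_j\to\operatorname{im}B$ with $(M+Q)V_j\subset V_j$. Let $\xi$ solve $\dot\xi=(M+Q)\xi$ from a point of $V_j\setminus N_j$, and put $b(t)=Q\xi(t)$. If $C_jM^kb\equiv0$ for every $k$, differentiating $C_j\xi=0$ would give $\xi\in N_j$. So there is a least $r\ge0$ with $C_jM^rb\not\equiv0$.

Shift time and choose $T$ so that $C_jM^rb$ does not vanish on $[0,T]$. Put $\xi_0=\xi(0)$ and $\varphi(t,a)=a\,b(t)$. Take the other constraints to be balls so large that they are inactive along $\lambda\xi$ for $|\lambda|\le1$. If $\lambda\in E$, then $\alpha\equiv\lambda$ is admissible, with trajectory $\lambda\xi$.

For any admissible pair, $\eta=x-\lambda\xi$ satisfies

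$$\dot\eta=M\eta+(\alpha-\lambda)b,\qquad\eta(0)=0,\qquad C_j\eta=0.$$

Differentiating the last equation $r+1$ times gives $(\alpha-\lambda)C_jM^rb=-C_jM^{r+1}\eta$. Hence $|\dot\eta|\le\kappa|\eta|$ for a constant $\kappa$. Gronwall's inequality gives $\eta=0$, and then $\alpha=\lambda$ a.e.

2) Take $v$ from Lemma 3, put $b=Bv$, and take $T,\xi,u_*$ from Lemma 4. Let $x_*$ be in the relative interior of facet $j$. Scale $(\xi,u_*)$ by a small positive factor so that $x_*\pm\xi(t)\in K$ on $[0,T]$. Define

$$\omega(\lambda):=(x_*+\lambda\xi(0),\ x_*+\lambda\xi(T)).$$

Suppose a solution of $\dot x=M(x-x_*)+bu$ stays in $K$ and has the endpoints $\omega(\lambda)$. Lemma 4(1), applied to $\eta=x-x_*-\lambda\xi$, gives $u=\lambda u_*$ a.e. Conversely, this input produces such a solution.

The choice $\varphi(t,a)=-Mx_*+a\,u_*(t)b$ now realizes $F$. For the last claim, take $\varphi(a)=-Mx_*+ab$ and $A=\{\pm u_*(t)\mid t\in[0,T]\}$. The pairs $\omega(\pm1)$ are feasible. Their midpoint $\omega(0)$ is not, because $0\notin A$. ∎

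Theorems 2 and 3 and Lemma 3 give the following characterization.

*Corollary 1:* Let $(M,B)$ be controllable, and let (3) consist of the facet inequalities of a fixed polyhedron with nonempty interior. The following are equivalent.

1) $W$ is convex for all horizons and all data satisfying Assumption 1.
2) The set of feasible endpoint pairs is convex for all horizons and all time-invariant $(A,\varphi)$ satisfying A1.
3) For every facet, $G_j(s)=\rho_j/p_j(s)$ with a constant row $\rho_j$ and a polynomial $p_j$.

The test is made one facet at a time. Intersections of facets impose no further condition, and the zeros count whether they are stable or unstable.

### C. Finitely Many Modes

A finite set of constant modes cannot produce arbitrary value functions, even when zeros are present.

*Theorem 4 (Finite control sets):* Suppose Assumption 1 holds, $A$ is finite, and $\varphi(t,a)=w_0(t)+Ba$.

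1) There is $\delta>0$, depending only on $M$, $B$, $A$, and the matrices $C_j$, such that $\hat J$ is convex on every uniform ball of diameter less than $\delta$.
2) If (3) implies $|x|\le R$, and $|w_0|\le R$, then $\vartheta^0$ is the least value of at most $e^{\kappa(1+T)}$ convex problems. The constant $\kappa$ depends only on $R$ and the data in part 1.
3) Let $M$ be invertible, and let (3) consist of the facet inequalities of a fixed polyhedron with nonempty interior. Then $W$ is convex for all such $A$, $w_0$, horizons, and costs if and only if, for every $j$ and $v$,
$$G_j(0)v=0\quad\Longrightarrow\quad G_j(s)v\equiv0. \tag{10}$$

*Proof:* Let $x^0,x^1$ have finite cost, and put $\xi=x^1-x^0$ and $e=w^1-w^0$. By (5), for a.e. $t\in Z_j$, there are $a,a'\in A$ with $e(t)\in B(a-a')+N_j$. Lemma 1(2) gives

$$M\xi(t)+B(a-a')\in N_j. \tag{11}$$

1) Choose $\delta>0$ so that $\|M\|\delta$ is smaller than each of the finitely many positive distances $\operatorname{dist}(B(a-a'),N_j)$. If $\|\xi\|_\infty<\delta$, then (11) forces $B(a-a')\in N_j$. Lemma 2 applies.

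2) Trajectories of finite cost are bounded and Lipschitz, with constants independent of $T$. Round their values to a fixed fine spatial grid at the points of a fixed fine time grid. This covers them by $e^{\kappa(1+T)}$ uniform balls of radius $\delta/3$. Minimize $\hat J$ over each ball and use Theorem 1.

3) Suppose (10) holds, and put $v=a-a'$. Since $M$ is invertible, $MN_j=N_j$, so (11) gives $\xi+M^{-1}Bv\in N_j$. Applying $C_j$ gives $G_j(0)v=0$. By (10), $G_jv\equiv0$, which means $Bv\in N_j$. Lemma 2 shows that $\hat J$, and hence $W$, is convex.

Conversely, suppose (10) fails for $j$ and $v$. Take $x_*$ in the relative interior of facet $j$, $w_0=-Mx_*$, and $A=\{\pm\epsilon v\}$. For small $\epsilon$, the points $x_*\mp\epsilon M^{-1}Bv$ lie on that facet and are equilibria of the two modes. For small $T$, Lemma 4(1) shows that the pair $(x_*,x_*)$ is infeasible. Thus $W$ is not convex. ∎

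## V. EXAMPLES

*Example 1 (The vehicles of [1]):* Each vehicle satisfies

$$\ddot X=a_1\cos a_2,\qquad\ddot Y=a_1\sin a_2,\qquad|a_1|\le2,\quad|a_2|\le\pi/6 .$$

An affine constraint on the positions of such vehicles has $G_j=\rho_j/s^2$. Theorem 2 therefore applies to the 16-D example of [1], and to every formation problem with affine position constraints and costs as in Assumption 1.

The deletion of controls in Theorem 2(3) is necessary. Start one vehicle at rest at the origin, impose $X=0$, and minimize $-Y(T)$. The COCP averages the accelerations $(\pm\sqrt3,1)$ and obtains $-T^2/2$. Under the hard constraint, $A^\circ(t)=\{a_1=0\}$ and $\vartheta^0=0$.

Theorem 1 also cannot be restricted to finitely many switches. Replace $X=0$ by $Y\ge|X|$. The trajectory $(X,Y)=(0,t^2/2)$ touches the boundary only at $t=0$, so $\vartheta^0=-T^2/2$ by Remark 1. However, every constant nonzero acceleration from rest at the apex violates the constraint. Admissible controls with finitely many constant pieces therefore have cost zero.

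*Example 2 (Spacing and headway):* Consider two double integrators with positions $q_1,q_2$. The spacing constraint $q_1-q_2\ge d$ is zero-free, and so are speed limits. For $\tau>0$, the time-headway constraint $q_1-q_2\ge d+\tau\dot q_2$ has the transfer row $(-1,\ 1+\tau s)/s^2$. It fails the test of Corollary 1.

*Example 3 (Every nonlinear problem occurs):* Consider minimizing $\int_0^T\Lambda(t,y,a)\,dt$ subject to $\dot y=f(t,y,a)$, $y(0)=y_0$, $a\in A$, and $y(t)\in Y$. Here $f$ and $\Lambda$ are continuous, and $Y\subset\mathbb R^d$ is any compact set. Introduce the control $(\eta,a)\in Y\times A$, the cost $L^a=\Lambda(t,\eta,a)$, and the dynamics

$$\dot y=f(t,\eta,a),\qquad\dot z=y-\eta,\qquad\dot\zeta=\sum_{i=1}^dz_i .$$

Start from $(y_0,0,0)$ and impose $z\ge0$ and $\zeta\le0$. This problem is linear in the state and has affine constraints, so its COCP is convex. The hard constraints force $z\equiv0$, and hence $\eta=y$ a.e. Its hard OCP is exactly the original nonlinear problem, with a fixed initial state and a free terminal state.

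*Example 4 (A3 cannot be replaced by convexity):* Take four double integrators on $[0,1]$, with $\ddot q_1=0$, $\ddot q_2=2$, $\ddot q_3=0$, and $\ddot q_4\in\{-2,2\}$. Impose the convex, time-invariant position constraint

$$\begin{bmatrix}1&q_1&q_3\\ q_1&q_2&q_4\\ q_3&q_4&1\end{bmatrix}\succeq0 .$$

The position output is zero-free. Let all initial data vanish except $\dot q_1(0)=1$ and $\dot q_3(0)=\lambda$. Then $(q_1,q_2,q_3)=(t,t^2,\lambda t)$. The quadratic form vanishes at $(t,-1,0)$, which forces $q_4=tq_3=\lambda t^2$. The hard OCP is therefore feasible exactly for $\lambda=\pm1$, and its value is not convex in the initial state.

*Example 5 (Exponentially many pieces):* Let $T=2k$, $x(0)=0$, and

$$\dot x_1=x_2-a_1,\qquad\dot x_2=a_2,\qquad a_1\in\{0,1\},\quad a_2\in\{-1,0,1\}.$$

Impose $0\le x_2\le1$ and $|x_1|\le\operatorname{dist}(t,S)$, where $S=\bigcup_{i\in\mathbb Z}[2i-1,2i]$. On each interval of $S$ within the horizon, $x_1=0$ forces $x_2=a_1$ a.e. Thus $x_2$ is constantly $0$ or $1$ there.

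All $2^k$ bit sequences occur. To change a bit, move $x_2$ at unit speed across the preceding gap and switch $a_1$ at the midpoint. At time $s$ into the gap, $|x_1|=\min\{s,1-s\}^2/2$, which satisfies the constraint.

The average of two trajectories with different bit sequences has $x_2=1/2$ on an interval of $S$. It is therefore not a uniform limit of admissible trajectories. By Theorem 1, at least $2^{T/2}$ convex subsets of the domain of $\hat J$ are needed to cover the admissible trajectories. The exponential number of pieces in the construction of Theorem 4(2) cannot be avoided.

## VI. CONCLUSION

For a constant state matrix and under Assumption 1, this article represents the optimal cost under hard state constraints by a facewise convexification. When the constraints are zero-free, the representation is convex and reduces to the COCP of [1] with a smaller control set. For controllable systems and polyhedra with nonempty interior, this condition is necessary for convexity over all control sets, and one offending facet permits arbitrary continuous value functions along a segment. With finitely many constant modes and bounded states, finitely many convex problems always suffice. These results are structural: the controls obtained are in general only measurable, and we do not provide an algorithm for the reduced control set.
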